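# The Price of a Nonsmooth Outer Function: Sample–Query Tradeoffs for Minimizing Compositions of Expected-Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem $\min_{x\in\mathcal X} f\big(\mathbf E[g_w(x)]\big)$ over a convex set in $\Re^n$, assuming convexity only of the composition. For smooth $f$, Wang, Fang and Liu gave algorithms whose sample complexity does not depend on $n$. They also conjectured that composition is harder than expectation minimization. We show that when $f$ is only Lipschitz continuous, the sample complexity depends on the amount of computation allowed. With polynomially many oracle queries, $\widetilde\Theta(n^2/\epsilon^2)$ samples are necessary and sufficient for accuracy $\epsilon$. With unlimited queries, $\widetilde{\mathcal O}(n/\epsilon^2)$ samples suffice. For affine inner functions we determine the tradeoff up to constant factors: a budget of $Q$ queries, anywhere between polynomial and exponential, corresponds to $\Theta\big(n^2/(\epsilon\log Q)^2\big)$ samples. In the derivative-free setting, the quadratic lower bound already holds for a linear objective that is a maximum of polylogarithmically many expectations with bounded noise. For objectives of the same range and a smooth or linear outer function, we give a polynomial-time method that uses the optimal $\widetilde\Theta(n/\epsilon^2)$ samples.

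## 1 Introduction

Stochastic gradient methods need only the expected objective to be convex. The sample functions may be nonconvex, since only their mean enters the analysis. Wang, Fang and Liu [23] carried this feature over to the problem

$$\min_{x\in\mathcal X}\Big\{F(x)=f\big(g(x)\big)\Big\},\qquad g(x)=\mathbf E[g_w(x)],\tag{1}$$

where $g_w:\mathcal X\mapsto\Re^m$, $f:\Re^m\mapsto\Re$, and $\mathcal X\subset\Re^n$ is convex. They assume that $F$ is convex, and impose no convexity or monotonicity on $f$ or $g$. Their analysis requires $f$ to have a Lipschitz gradient. Yet several of their applications, including minimax problems and Bellman residuals, have a maximum in the outer function.

In this paper, we determine the cost of a nonsmooth outer function. We count data and computation separately. An algorithm is allotted $N$ independent samples $w_1,\dots,w_N$ and has access to the following Sampling Oracle ($\mathcal{SO}$):

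- Given $x\in\Re^n$, the oracle reports whether $x\in\mathcal X$.
- Given $x\in\mathcal X$ and $i\le N$, it returns $g_{w_i}(x)$.
- Given $y\in\Re^m$, it returns $f(y)$.

A sample may be reused, as with stored data or with common random numbers in simulation. We write $Q$ for the total number of queries. A *first-order* $\mathcal{SO}$ also returns derivatives, or any other information determined by the queried function near the query point. An algorithm *solves* a class of problems if, on every instance, it returns $\widehat x\in\mathcal X$ with $F(\widehat x)\le F^*+\epsilon$ with probability at least $2/3$. Here $F^*=\inf_{\mathcal X}F$.

Let us explain why the two resources interact. With $N$ samples, $g(x)$ is known only to accuracy about $N^{-1/2}$. If $f$ is nonsmooth, an error of this size can change its gradient completely. The sample average approximation remains close to $F$ in value, but it is no longer convex. We will show that this nonconvexity can defeat every efficient algorithm until $N^{-1/2}$ falls to about $\epsilon/n$.

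**Related Works** For smooth $f$, the rates in [23] were improved by multilevel Monte Carlo gradient estimators; see Blanchet et al. [5] and Hu et al. [8]. Zhang and Lan [24] obtain $\mathcal O(\epsilon^{-2})$ samples for nonsmooth $f$. They require convex layers, and a monotone outer layer unless the inner one is affine. Our lower bounds show that such structure cannot be replaced by convexity of $F$.

Optimization of approximately convex functions builds on the sampling method of Applegate and Kannan [2]. Belloni et al. [3] show that annealing tolerates a uniform error of order $\epsilon/n$. Under sub-Gaussian noise they average $\widetilde{\mathcal O}(n^3/\epsilon^2)$ observations per point, using a union bound over a net. They note the difficulty of restricting this union bound to the visited points. Proposition 3 below makes that restriction for a Metropolis walk. Risteski and Li [21] prove that the tolerance $\epsilon/n$ is essentially optimal at high accuracy. The hidden-direction argument in Lemma 5 follows their idea. Our contribution to the lower bounds is to conceal such an error inside an exactly convex composition with unbiased samples.

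For derivative-free expectation minimization without sample reuse, Obozov et al. [19] prove the bounds $\widetilde{\mathcal O}(n^{2+1/\sqrt2}/\epsilon^2)$ and $\mathcal O(n^2/\epsilon^4)$. They also extend a high-accuracy lower bound $\Omega(n^{5/2}/\epsilon^2)$ of Rajaraman and Han. Like their fourth-power method, our Algorithm 2 uses the entropic barrier [6], with exploration adapted to the barrier as in [1].

**Scope of Work** We prove three main results.

- For every Lipschitz outer function and finite-variance noise, a polynomial-time algorithm solves (1) with $\widetilde{\mathcal O}(n^2/\epsilon^2)$ samples. The inner functions may be discontinuous (Theorem 4).
- This bound is optimal up to logarithms for polynomial query budgets. The lower bound holds with a first-order oracle and affine inner functions, where we obtain the sharp sample–query tradeoff (Theorem 6 and Corollary 7). Without derivatives, it holds for the known outer function $f(y)=\max_i y_i$ (Theorem 9).
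- For smooth or linear $f$ and bounded noise, a polynomial-time derivative-free algorithm uses $\widetilde{\mathcal O}(nH^2/\epsilon^4)$ samples, where $H$ bounds the range of $F$ (Theorem 12). This is optimal up to logarithms when $H=\mathcal O(\epsilon)$, a class that contains hard instances for the maximum.

Table 1: Optimal sample complexities. Parameter ranges are given in the theorems.

| Inner function | Outer function | Queries | Samples |
|---|---|---|---|
| Affine | Lipschitz | $Q$ | $\Theta\big(n^2/(\epsilon\log Q)^2\big)$ |
| Finite variance | Lipschitz | polynomial | $\widetilde\Theta(n^2/\epsilon^2)$ |
| Finite variance | Lipschitz | unlimited | $\widetilde\Theta(n/\epsilon^2)$ |
| Bounded noise, $H=16\epsilon$ | maximum | polynomial | $\widetilde\Theta(n^2/\epsilon^2)$ |
| Bounded noise, $H=16\epsilon$ | smooth or linear | polynomial | $\widetilde\Theta(n/\epsilon^2)$ |

The first row should be compared with stochastic gradient descent, which minimizes a convex expectation of Lipschitz functions from $\mathcal O(\epsilon^{-2})$ samples in any dimension. The last two rows show that, without derivatives, taking a maximum of a few expectations multiplies the sample requirement by $n$. In both settings, nonsmooth composition is polynomially harder than expectation minimization for efficient algorithms.

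Section 2 presents the general algorithm, and Section 3 proves the lower bounds. Section 4 treats smooth outer functions. Section 5 discusses applications and extensions.

**Notations** We write $x'$ for the transpose, $\|\cdot\|$ for the Euclidean norm, and $\mathbb B$ for the unit ball. The letter $G$, with or without a subscript, denotes a standard Gaussian vector. Total variation distance is $\mathrm{TV}$. The letters $c,C$ denote positive universal constants whose values may change. "Polynomial" refers to $n$, $1/\epsilon$ and the parameter $R$ introduced below, and a tilde hides powers of $\log(2nR/\epsilon)$. Running time counts arithmetic operations and oracle calls, with operations on vectors in $\Re^m$ at unit cost.

## 2 Annealing on a Fixed Sample: A Basic Algorithm

The basic algorithm builds one estimate $\widehat F$ of $F$ and runs simulated annealing on it. The estimate may be inaccurate at many points, and the walk depends on the same data as the estimate. The main step is to show that the walk nevertheless avoids those points.

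### 2.1 Preliminaries

The following assumption is in force throughout the paper.

**Assumption 1**

*(i) The set $\mathcal X$ is closed and convex, and $R^{-1}\mathbb B\subset\mathcal X\subset\mathbb B$ for a known $R\ge1$.*

*(ii) The function $f$ is 1-Lipschitz, $(w,x)\mapsto g_w(x)$ is measurable, and $\mathbf E\|g_w(x)-g(x)\|^2\le1$ for all $x\in\mathcal X$.*

*(iii) The function $F$ is convex on $\mathcal X$, and $|F|\le1$ there.*

Fix $\epsilon\in(0,1)$ and a parameter $\kappa\in[1,n]$, which will control the number of queries. Set

$$\beta=\frac{25n}{\epsilon},\quad \Delta=\frac{\kappa}{4\beta},\quad M=1+\frac{8R}{\epsilon},\quad L=5\beta MR,\quad J=\lceil3\beta+L\rceil,\quad\sigma=\frac1{8L\sqrt n}.$$

Let $\mathcal K=(1-\epsilon/4)\mathcal X$ and $t(x)=\min\{t\ge1:x\in t\mathcal K\}$. Bisection with the membership oracle gives a deterministic approximation

$$\widehat t(x)\in\big[t(x),\,t(x)+1/(4\beta M)\big].$$

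Put $P(x)=x/\widehat t(x)\in\mathcal K$. For $\varphi:\mathcal K\mapsto[-1,1]$ and $t\ge t(x)$, define

$$h_\varphi(x,t)=\max\{t\varphi(x/t),\,4t-6\}+M(t-1).$$

For $j=0,\dots,J$, define the computed and ideal potentials

$$U_j^\varphi(x)=\max\{\beta h_\varphi(x,\widehat t(x)),\ 2\beta+L\|x\|-j\},$$

$$V_j(x)=\max\{\beta h_F(x,t(x)),\ 2\beta+L\|x\|-j\}.$$

Evaluating $U_j^\varphi(x)$ requires only the value $\varphi(P(x))$. Outside $4\mathbb B$ the second term is the larger, so no query is needed there.

**Algorithm 1** Annealing on a Fixed Sample

**Input:** An estimate $\widehat F:\mathcal K\mapsto[-1,1]$ and $T=\lceil Ce^{4\kappa}\sigma^{-2}\log(10J)\rceil$.

1. Draw $x$ from the density proportional to $e^{-L\|x\|}$.
2. For each $j=1,\dots,J$, repeat the following step $T$ times. Propose $z=x+\sigma G$, and replace $x$ by $z$ with probability $\frac12\min\{1,\exp(U_j^{\widehat F}(x)-U_j^{\widehat F}(z))\}$.

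**Output:** $\widehat x=P(x)$.

We first record the properties of the potentials.

**Lemma 1** *Let $\varphi:\mathcal K\mapsto[-1,1]$ satisfy $\sup_{\mathcal K}|\varphi-F|\le\Delta$. Then:*

*(a) Each $V_j$ is convex and $L$-Lipschitz, and $|U_j^\varphi-V_j|\le\kappa$.*

*(b) We have $U_0^\varphi(x)=2\beta+L\|x\|$ and $U_j^\varphi\le U_{j-1}^\varphi\le U_j^\varphi+1$.*

*(c) We have $\beta F(P(x))\le V_J(x)+1/2$ and $\min V_J\le\beta(F^*+\epsilon/2)$.*

*Proof.* (a) Every point of $\mathcal K$ is the center of a ball of radius $\epsilon/(4R)$ in $\mathcal X$. Since $F$ is convex and $|F|\le1$, it is $(M-1)$-Lipschitz on $\mathcal K$. Thus $tF(x/t)$ is $M$-Lipschitz in each argument. It follows that $h_F$ is nondecreasing and $2M$-Lipschitz in $t$.

The perspective $tF(x/t)$ is jointly convex. Hence $h_F(x,t(x))=\min_{t\ge t(x)}h_F(x,t)$ is convex. Since $t(\cdot)$ is $2R$-Lipschitz, this function has Lipschitz constant at most $M+4MR\le L/\beta$.

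For $t\ge2$, the maximum in $h_\varphi$ equals $4t-6$. Therefore $\beta|h_\varphi-h_F|\le2\beta\Delta=\kappa/2$. Replacing $t(x)$ by $\widehat t(x)$ changes $\beta h_F$ by at most $1/2$.

(b) By (a), $\beta h_\varphi(x,\widehat t(x))\le\beta+L\|x\|+\kappa\le2\beta+L\|x\|$. The other inequalities follow from the definition.

(c) We have $h_F(x,t)\ge F(x/t)$, because $M\ge1$. This gives the first claim. On $\mathcal K$ we have $V_J=\beta F$, and convexity gives $\min_{\mathcal K}F\le F^*+\epsilon/2$. ∎

Let $\pi_j$ and $\pi_j^\varphi$ be the probability densities proportional to $e^{-V_j}$ and $e^{-U_j^\varphi}$. Under the hypothesis of Lemma 1,

$$e^{-2\kappa}\pi_j\le\pi_j^\varphi\le e^{2\kappa}\pi_j,\qquad \pi_{j-1}^\varphi\le e\,\pi_j^\varphi.\tag{2}$$

If a convex function $V$ has minimum zero at $x_0$, then $V((x+x_0)/2)\le V(x)/2$. A change of variables therefore gives

$$\mathbf E_{\pi_j}\big[e^{(V_j-\min V_j)/2}\big]\le2^n.\tag{3}$$

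We will use the following isoperimetric inequality; see [10] and [22, Section 4]. If $X$ has a log-concave law $\pi$ and $S_1,S_2,S_3$ is a measurable partition of $\Re^n$, then

$$\pi(S_3)\ge\frac{c\,\mathrm{dist}(S_1,S_2)}{\mathbf E\|X-\mathbf EX\|}\,\pi(S_1)\pi(S_2).\tag{4}$$

**Lemma 2** *Run Algorithm 1 with a measurable input $\varphi$ as in Lemma 1. At the end of every stage $j$, the law of $x$ is within $1/(100J)$ of $\pi_j^\varphi$ in total variation.*

*Proof.* By (3), $\mathbf E_{\pi_j}V_j\le V_j(0)+2n\le3\beta$. Also $V_j(x)\ge\beta(-2+M(\|x\|-1))$. Hence $\mathbf E_{\pi_j}\|X\|\le2$.

Consider the Metropolis chain for $V_j$ without the factor $1/2$. From any point, its rejection probability is at most $L\sigma\mathbf E\|G\|\le1/8$. The proposal laws from two points within distance $\sigma/2$ differ by at most $1/4$ in total variation. Their transition laws therefore differ by at most $1/2$.

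Fix $S$ with $\pi_j(S)\le1/2$. Let $S_1\subset S$ and $S_2\subset S^c$ consist of the points that cross to the other side with probability less than $1/4$. Then $\mathrm{dist}(S_1,S_2)\ge\sigma/2$. The remaining set $S_3$ has measure at least $c\sigma\pi_j(S)$. This is immediate if $S_1$ or $S_2$ has less than half the mass of its side, and otherwise follows from (4).

By reversibility, the flow out of $S$ is at least $\pi_j(S_3)/8$. The conductance is thus at least $c\sigma$. Cheeger's inequality [13] gives a spectral gap of at least $c\sigma^2$, also for the lazy chain.

In the Dirichlet form of a Metropolis chain, the target density enters only through $\min\{\pi(x),\pi(z)\}$. By (2), replacing $V_j$ by $U_j^\varphi$ changes both this form and the variance by factors of at most $e^{2\kappa}$. The new gap is at least $ce^{-4\kappa}\sigma^2$.

Starting from $\pi_{j-1}^\varphi\le e\pi_j^\varphi$, the lazy chain is therefore within $1/(100J^2)$ of $\pi_j^\varphi$ after $T$ steps. Summing these errors over the stages proves the claim. ∎

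### 2.2 Sample Complexity

We now remove the requirement of uniform accuracy. Set

$$\delta=\big(100J(T+1)e^{2\kappa+1}\big)^{-1}.$$

**Proposition 3 (Pointwise Accuracy Suffices)** *Let $\widehat F:\mathcal K\mapsto[-1,1]$ be a jointly measurable random function, independent of the random choices of Algorithm 1. Suppose that*

$$\mathbf P\big(|\widehat F(x)-F(x)|>\Delta\big)\le\delta\qquad\text{for every fixed }x\in\mathcal K.$$

*Then $F(\widehat x)\le F^*+\epsilon$ with probability at least $0.9$.*

*Proof.* Let $\mathcal B=\{x\in\mathcal K:|\widehat F(x)-F(x)|>\Delta\}$. Define $\varphi=F$ on $\mathcal B$ and $\varphi=\widehat F$ elsewhere. Runs with inputs $\widehat F$ and $\varphi$ and the same random choices agree until they evaluate a point of $\mathcal B$. We bound the probability of this event in the run with $\varphi$.

Condition on $\widehat F$. If stage $j$ starts from $\pi_{j-1}^\varphi$, every state in that stage has density at most

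$$e\pi_j^\varphi\le e^{2\kappa+1}\pi_j,$$

by stationarity and (2). Every proposal then has density at most $e^{2\kappa+1}$ times that of $\pi_j*\mathcal N(0,\sigma^2I)$.

Neither $\pi_j$ nor its Gaussian convolution depends on $\widehat F$. For either measure $\nu$, Fubini's theorem gives

$$\mathbf E\big[\nu(P^{-1}\mathcal B)\big]=\int\mathbf P\big(P(x)\in\mathcal B\big)\,\nu(dx)\le\delta.$$

Each stage evaluates its starting point and $T$ proposals. Using Lemma 2 for the error in each starting law, the probability of ever evaluating a point of $\mathcal B$ is at most

$$J\cdot\frac1{100J}+J(T+1)e^{2\kappa+1}\delta=0.02.$$

By (2), (3) and $\kappa\le n$,

$$\pi_J^\varphi\big(V_J>\min V_J+12n\big)\le e^{2\kappa}2^ne^{-6n}<0.04.$$

The final law is within $0.01$ of $\pi_J^\varphi$. Outside the exceptional events, Lemma 1(c) gives

$$\beta F(\widehat x)\le\beta(F^*+\epsilon/2)+12n+1/2\le\beta(F^*+\epsilon).\qquad∎$$

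**Theorem 4 (Sample Complexity for Lipschitz Outer Functions)** *Let $1\le\kappa\le n$. Problem (1) can be solved with at most $(2nR/\epsilon)^Ce^{4\kappa}$ queries and operations, using the following sample sizes.*

*(a) Under Assumption 1 alone,*

$$N=\mathcal O\Big(\frac{n^2\big(\kappa+\log(2nR/\epsilon)\big)}{\kappa^2\epsilon^2}\Big).$$

*(b) If also $g_w(x)=A_wx+b_w$ with $\mathbf E\big[\|A_w-\mathbf EA_w\|_F^2+\|b_w-\mathbf Eb_w\|^2\big]\le1$, then*

$$N=\mathcal O\Big(\frac{n^2}{\kappa^2\epsilon^2}\Big).$$

*Proof.* (a) Split the samples into $\mathcal O(\log(1/\delta))$ blocks of size $\lceil4/\Delta^2\rceil$. For a block mean $\bar g$, Chebyshev's inequality gives $|f(\bar g(x))-F(x)|\le\Delta$ with probability at least $3/4$. Let $\widehat F(x)$ be the median of these values, clipped to $[-1,1]$. Hoeffding's inequality verifies the hypothesis of Proposition 3. Finally, $\log(1/\delta)=\mathcal O(\kappa+\log(2nR/\epsilon))$.

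(b) Use one block with $N=\lceil20/\Delta^2\rceil$. Then $\mathbf E\sup_{x\in\mathbb B}\|\bar g(x)-g(x)\|^2\le2/N$. With probability at least $0.9$, the clipped function $f\circ\bar g$ is uniformly within $\Delta$ of $F$. Apply Proposition 3 on this event.

In both cases there are at most $J(T+1)$ evaluations of a potential, each of polynomial cost. ∎

Taking $\kappa=1$ gives a polynomial-time algorithm. Taking $\kappa=n$ gives $\widetilde{\mathcal O}(n/\epsilon^2)$ samples in (a) and $\mathcal O(1/\epsilon^2)$ samples in (b), with exponentially many queries.

## 3 Lower Bounds for Nonsmooth Outer Functions

In this section, algorithms may be randomized and may perform unlimited computation between queries. We assume

$$Q\le e^\kappa,\qquad1\le\kappa\le n/256,\qquad0<\epsilon\le1/100,\tag{5}$$

and set

$$\tau^2=\frac{2(\kappa+7)}n\le\frac1{16},\qquad\omega=20\epsilon\tau^2\le\frac{320\epsilon\kappa}n.$$

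### 3.1 Preliminaries

Let $u$ be a uniformly random unit vector. Call $x$ *typical* if $|u'x|\le\tau\|x\|$. By the spherical cap bound, a fixed point is atypical with probability at most $2e^{-n\tau^2/2}$. Hence

$$\mathbf P\big(\text{some point of }\mathcal Z\text{ is atypical}\big)\le6e^{-7}<0.01\tag{6}$$

for any set $\mathcal Z$ of at most $3e^\kappa$ points chosen independently of $u$.

**Lemma 5** *There are a set $\mathcal X_0$, a function $F_0\ge0$, and pairs $(\mathcal X_u,F_u)$ indexed by unit vectors, with the following properties.*

*(a) The functions $F_0,F_u$ are $1/8$-Lipschitz on $\Re^n$. The pair $(\mathcal X_u,F_u)$ satisfies Assumption 1(i),(iii) with $R=\sqrt n$, and $\min_{\mathcal X_u}F_u\le-4\epsilon$.*

*(b) If $x$ is typical, then $x\in\mathcal X_u$ if and only if $x\in\mathcal X_0$, and $|F_u(x)-F_0(x)|<\omega$.*

*(c) One may take $F_u$ to be linear on $\mathcal X_u$, with range $8\epsilon$. Alternatively, if $\epsilon\le\tau/64$, one may take $\mathcal X_u=\mathcal X_0=\mathbb B$.*

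*Proof.* For the first construction, let

$$\mathcal X_0=\tau\mathbb B,\qquad\mathcal X_u=\mathrm{conv}\big(\tau\mathbb B\cup\{u,-u\}\big),\qquad F_0=0.$$

Put $r(x)=2\tau^2+2(|u'x|-\tau\|x\|)_+$, and let $F_u(x)$ be $-4\epsilon$ times the projection of $u'x$ onto $[-r(x),r(x)]$. This function is $10\epsilon$-Lipschitz.

For $x\in\mathcal X_u$ we have $\|x\|\le|u'x|+\tau$, which implies $r(x)\ge|u'x|$. Thus $F_u(x)=-4\epsilon u'x$ on $\mathcal X_u$.

For typical $x$, we have $|F_u(x)|\le8\epsilon\tau^2$. If also $x\ne0$, the linear functional $x/\|x\|$ is at most $\tau$ on $\mathcal X_u$. Hence $x\in\mathcal X_u$ exactly when $\|x\|\le\tau$.

For the second construction, let $q_u(x)=\max\{v'x:\|v\|\le1,\ |v'u|\le\tau\}$ and

$$F_u(x)=\max\Big\{-4\epsilon u'x,\ \frac{8\epsilon}\tau\big(q_u(x)-2\tau\big)\Big\},\qquad F_0(x)=\frac{8\epsilon}\tau\big(\|x\|-2\tau\big)_+.$$

These functions are convex and $1/8$-Lipschitz. Since $q_u(u)=\tau$, we have $F_u(u)=-4\epsilon$. At a typical point, $q_u(x)=\|x\|$. There $F_u(x)=F_0(x)$ if $\|x\|\ge4\tau$, and $|F_u(x)-F_0(x)|\le16\epsilon\tau^2$ otherwise. ∎

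A typical point has $F_u(x)>-\omega\ge-1.25\epsilon$, so it is never $\epsilon$-optimal. Let $D_u(x)$ be $F_u(x)-F_0(x)$ clipped to $[-\omega,\omega]$. Then

$$F_u-D_u=F_0\quad\text{in a neighborhood of every typical point}.\tag{7}$$

It remains to build compositions equal to $F_u$ whose samples conceal $D_u$. Both theorems below apply to either construction of Lemma 5. In particular, at high accuracy they hold on the known feasible set $\mathbb B$.

### 3.2 Affine Inner Functions

**Theorem 6 (Lower Bound with a First-Order Oracle)** *Assume (5). An algorithm with a first-order $\mathcal{SO}$ that solves all instances in Theorem 4(b) with $R=\sqrt n$ must use*

$$N\ge\frac{cn^2}{\kappa^2\epsilon^2}$$

*samples. This holds even if the sampled functions $g_{w_i}$ are revealed in full.*

*Proof.* Suppose $1\le N\le e^{-3}/(8\omega^2)$, and put $d=\lceil\kappa\rceil+5$. Draw $b\sim\mathcal N(0,I_d/(dN))$ independently of $u$. With $w\sim\mathcal N(0,I_d/d)$, define

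$$g_w(x)=(x,\,b+w),\qquad f(x,y)=F_u(x)-D_u(x)\min\Big\{1,\frac{\|y-b\|}{2\omega}\Big\}.$$

The noise has variance one, and $f(g(x))=F_u(x)$. The function $f$ is $3/8$-Lipschitz in $x$ and $1/2$-Lipschitz in $y$. Thus this is a valid instance on $\mathcal X_u$.

Consider a reference run with the same samples, feasible set $\mathcal X_0$, and outer function $(x,y)\mapsto F_0(x)$. Its queries and output are independent of $u$. By (6), their $x$-components are all typical with probability at least $0.99$.

The reference run depends on $b$ only through the observations $b+w_i$. Given these, $b$ is Gaussian with covariance $I_d/(2dN)$. Among balls of a given radius, the one centered at the mean has the largest probability. For each query $(x,y)$, we therefore have

$$\mathbf P\big(\|y-b\|\le2\omega\big)\le\mathbf P\big(\chi_d^2\le8N\omega^2d\big)\le(8eN\omega^2)^{d/2}\le e^{-d}.$$

The probability that some query comes this close to $b$ is at most $e^{\kappa-d}<0.01$.

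Outside these two events, (7) shows that the actual and reference outer functions agree near every query. The membership answers also agree. The two runs then return the same typical point. The success probability, averaged over $(u,b)$, is at most $0.02$, so the algorithm fails on some instance. The bound on $\omega$ completes the proof. ∎

**Corollary 7 (The Sample–Query Tradeoff)** *Let $R\ge\sqrt n$, $\epsilon\le1/100$, and $(2nR/\epsilon)^C\le Q\le e^{n/256}$. For the class in Theorem 4(b), the smallest sample size that suffices with $Q$ queries is*

$$\Theta\Big(\frac{n^2}{\epsilon^2\log^2Q}\Big).$$

*The order is the same with and without first-order information.*

*Proof.* Use Theorem 4(b) with $\kappa=\frac18\log Q$, and Theorem 6 with $\kappa=\log Q$. ∎

### 3.3 A Maximum of Expectations

The outer function in Theorem 6 is unknown and nonconvex. We now consider the derivative-free setting of [23, Section 4.5], where $f$ is known. We encode $D_u$ in the largest of several means while keeping their low-order moments fixed. Moment matching is a standard tool for nonsmooth functionals [14, 7], and related Chebyshev constructions appear in [12].

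**Lemma 8** *Let $p\ge2$ be an integer and $a=1/(2\sqrt N)$. For $\phi\in\Re$, draw $j$ uniformly from $\{0,\dots,p-1\}$. Then draw $N$ independent signs with mean $a\cos(\phi+2\pi j/p)$. The law $\mathcal P_\phi$ of these signs satisfies $\mathrm{TV}(\mathcal P_\phi,\mathcal P_0)\le e^{-p/2}$.*

*Proof.* Let $m_r(\phi)=\mathbf E[a^r\cos^r(\phi+2\pi j/p)]$. Expanding the cosine into exponentials shows that $m_r(\phi)$ does not depend on $\phi$ for $r<p$.

Relative to uniform signs $s_1,\dots,s_N$, the density of $\mathcal P_\phi$ is

$$\sum_{A\subset\{1,\dots,N\}}m_{|A|}(\phi)\prod_{i\in A}s_i.$$

The products are orthonormal. By Cauchy–Schwarz,

$$4\,\mathrm{TV}(\mathcal P_\phi,\mathcal P_0)^2\le4\sum_{r\ge p}\binom Nr a^{2r}\le4\sum_{r\ge p}\frac{4^{-r}}{r!}\le4e^{-p}.\qquad∎$$

**Theorem 9 (Lower Bound for a Maximum of Expectations)** *Assume (5), and let $m=(\lceil4\kappa\rceil+30)^2$. Consider instances with $R=\sqrt n$, outer function $f(y)=\max_{i\le m}y_i$, and noise $\|g_w(x)-g(x)\|\le1$. A derivative-free algorithm that solves all of them must use*

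$$N\ge\frac{cn^2}{\kappa^8\epsilon^2}$$

*samples. This holds even when $F$ is linear with range $8\epsilon$.*

*Proof.* Put $p=\sqrt m$, $\lambda=1/(2p)$, $a=1/(2\sqrt N)$, and $a_0=a(1-2/p^2)$. Suppose that $1\le N\le1/(4p^6\omega^2)$, so that $\omega/\lambda\le2a/p^2$.

Partition $\mathbb B$ into finitely many Borel cells of diameter at most $\zeta=\lambda e^{-p}/(Nm)$. Fix a representative $z$ of each cell, independently of $u$. Since $\cos(\pi/p)\le1-4/p^2$, there is $\phi_z\in[0,\pi/p]$ with

$$a\cos\phi_z=a_0+D_u(z)/\lambda.$$

Independently for each cell, draw $j_{z,1},\dots,j_{z,m}$ independently and uniformly from $\{0,\dots,p-1\}$, conditioned on at least one being zero. These indices are part of the instance. The numbers $\theta_{z,i}=a\cos(\phi_z+2\pi j_{z,i}/p)$ satisfy $\max_i\theta_{z,i}=a\cos\phi_z$.

A sample $w$ consists of independent uniform variables $w_{z,i}\in[-1,1]$. For $x$ in the cell of $z$, define

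$$\mu_i(x)=\theta_{z,i}+\frac{F_u(x)-F_u(z)}\lambda\in[-1,1],$$

$$g_w^{(i)}(x)=F_u(z)-D_u(z)-\lambda a_0+\lambda\,\mathrm{sign}\big(\mu_i(x)-w_{z,i}\big).$$

The sign has mean $\mu_i(x)$. It follows that

$$\max_i\mathbf E\big[g_w^{(i)}(x)\big]=F_u(x),\qquad\|g_w(x)-g(x)\|\le2\lambda\sqrt m=1.$$

Thus every realization of $u$ and the indices gives a valid instance.

Now define a reference oracle with feasible set $\mathcal X_0$. Independently for each cell, it has an $N\times m$ table of signs whose columns are independent with law $\mathcal P_0$. For a query to sample $k$ in the cell of $z$, it returns $F_0(z)-\lambda a_0$ plus $\lambda$ times row $k$. A run against this oracle is independent of $u$. By (6), its queries, their representatives, and its output are all typical with probability at least $0.99$.

Fix $u$ and a cell with a typical representative. By (7), the actual and reference oracles have the same constant term on that cell. They differ in three other ways:

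1. An actual sign may vary within the cell. This happens for some sample and coordinate with probability at most $Nm\zeta/(8\lambda)\le e^{-p}$.
2. The indices are conditioned to include zero. Removing this condition changes their law by at most $(1-1/p)^m\le e^{-p}$ in total variation.
3. Without that condition, the columns of signs at $z$ are independent with law $\mathcal P_{\phi_z}$. Replacing it by $\mathcal P_0$ costs at most $me^{-p/2}$, by Lemma 8.

We can therefore couple the oracles, independently across cells, so that they disagree on any such cell with probability at most $2e^{-p}+p^2e^{-p/2}$.

The reference run decides to visit a new cell using only its own randomness and the tables of other cells. Its probability of visiting a cell with a typical representative on which the oracles disagree is thus at most

$$e^\kappa\big(2e^{-p}+p^2e^{-p/2}\big)<0.01.$$

With probability at least $0.98$, the actual run agrees with the reference run and returns a typical point. Hence the algorithm fails on some instance. Finally, $1/(4p^6\omega^2)\ge cn^2/(\kappa^8\epsilon^2)$. ∎

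## 4 Fewer Samples for Smooth Outer Functions

In this section, we show that the extra factor $n$ in Theorem 9 is due to the nonsmoothness of the maximum. We keep the same oracle and noise bound, and we still allow discontinuous inner functions.

**Assumption 2** *The gradient of $f$ is 1-Lipschitz, and $\|g_w(x)-g(x)\|\le1$ for all $w$ and $x\in\mathcal X$. A number $H\in[\epsilon,2]$ with $\sup_{\mathcal X}F-\inf_{\mathcal X}F\le H$ is known.*

This includes expectation minimization, with $m=1$ and $f(y)=y$.

### 4.1 Preliminaries

Parameters in this section are defined afresh. Let $\delta=(2nR/\epsilon)^{-C_1}$ for a sufficiently large universal constant $C_1$. We first estimate values of $F$ with small bias, using the antithetic multilevel construction of [5].

**Lemma 10** *Under Assumptions 1 and 2, an expected $\mathcal O(\log(1/\delta))$ samples give a random function $\ell$ on $\mathcal X$ such that, for every $x$,*

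$$|\ell(x)|\le B:=2+\log(4/\delta),\qquad|\mathbf E\ell(x)-F(x)|\le\delta.$$

*Proof.* Draw $\nu\ge1$ with $\mathbf P(\nu=j)=2^{-j}$, and let $j_0=\lceil\log_2(1/\delta)\rceil$. If $\nu\le j_0$, let $y_1,y_2$ be the means of $g_w(x)$ over two independent blocks of $s=2^{\nu-1}$ samples, and put

$$Z(x)=2^\nu\Big[f\Big(\frac{y_1+y_2}2\Big)-\frac{f(y_1)+f(y_2)}2\Big].$$

Otherwise put $Z(x)=0$. With one further sample $w$, the mean of $f(g_w(x))+Z(x)$ telescopes to the mean of $f$ at an average of $2^{j_0}$ samples. By smoothness, this is within $\delta/2$ of $F(x)$.

Smoothness also gives $|Z(x)|\le s\|y_1-y_2\|^2/4$. A sum $S$ of $k$ independent centered vectors of norm at most one satisfies $\mathbf P(\|S\|>r)\le2e^{-r^2/(2k)}$ [20]. Hence $\mathbf P(|Z(x)|>r)\le2e^{-r}$.

Since $|f(g_w(x))|\le2$, clipping $f(g_w(x))+Z(x)$ to $[-B,B]$ changes its mean by at most $\delta/2$. Take the clipped value as $\ell(x)$. ∎

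We also need a Gaussian that fits inside a convex set. We use the comparison theorem of Bizeul and Klartag [4], together with Klartag's isoperimetric bound [11]. Let $Y$ be log-concave with mean $\mu$ and covariance $\Sigma$. Then every convex, positively homogeneous function $\gamma:\Re^n\mapsto[0,\infty)$ satisfies

$$\mathbf E\gamma(\Sigma^{1/2}G)\le\Gamma\,\mathbf E\gamma(Y-\mu),\qquad\Gamma=C(\log 3n)^C.\tag{8}$$

Set

$$\alpha=\frac\epsilon{2H},\qquad\mathcal K=(1-\alpha)\mathcal X,\qquad\rho=\frac{\alpha}{\Gamma\big(1+4\sqrt{\log(1/\delta)}\big)}.$$

**Lemma 11** *If a log-concave density on $\mathcal K$ has mean $\mu$ and covariance $\Sigma$, then $\rho\Sigma^{1/2}G\in\alpha(\mathcal K-\mu)$ with probability at least $1-\delta$.*

*Proof.* Let $\gamma$ be the gauge of $\mathcal K-\mu$, and put $\psi(z)=\gamma(\Sigma^{1/2}z)$. By (8), $\mathbf E\psi(G)\le\Gamma$. Every subgradient $v$ of $\psi$ satisfies $\psi(z)\ge(v'z)_+$ for all $z$. Taking expectations gives $\|v\|\le\sqrt{2\pi}\,\Gamma$. Gaussian concentration for the Lipschitz function $\psi$ now gives $\mathbf P(\psi(G)>\alpha/\rho)\le\delta$. ∎

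### 4.2 Sample Complexity

Define

$$r=n+\lceil2\log(1/\delta)\rceil,\quad\Lambda=\frac{4R}\alpha,\quad\xi=\frac\epsilon{5\Lambda\sqrt r},\quad W=\frac{3B}\rho,$$

and take $\eta=c\epsilon/W^2$ and $T=\lceil nW^2\log(1/\alpha)/\epsilon^2\rceil$.

**Algorithm 2** Exponential Weights with Common Random Numbers

**Input:** $\theta_0=0$ and $\mathcal{SO}$. For $k=0,\dots,T-1$:

1. Let $\mu_k,\Sigma_k$ be the mean and covariance of the density proportional to $e^{\theta_k'x}$ on $\mathcal K$. Compute $x_k\in\mathcal K$ and $S_k$ such that
$$\|x_k-\mu_k\|\le\xi,\qquad\xi^2I\preceq S_k-\rho^2\Sigma_k\preceq3\xi^2I.$$
2. Draw a fresh function $\ell_k$ as in Lemma 10, extended by zero outside $\mathcal X$.
3. Draw independent $G_1,\dots,G_r$. Let $d_k$ be the projection onto $3B\,\mathbb B$ of
$$\frac1r\sum_{i=1}^r\ell_k\big(x_k+S_k^{1/2}G_i\big)G_i.$$
4. Set $v_k=S_k^{-1/2}d_k$ and $\theta_{k+1}=\theta_k-\eta v_k$.

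**Output:** $\widehat x=\frac1T\sum_{k<T}x_k$.

Step 1 uses no samples. Since $\|\theta_k\|\le3B\eta T/\xi$, log-concave sampling with a membership oracle [16] implements all its occurrences in polynomial time, with total failure probability at most $0.01$. In the analysis we replace any failed estimates by valid ones. This changes the run with probability at most $0.01$.

**Theorem 12 (Sample Complexity for Smooth Outer Functions)** *Under Assumptions 1 and 2, problem (1) can be solved in polynomial time, without derivatives, using*

$$N=\widetilde{\mathcal O}\big(nH^2/\epsilon^4\big)$$

*samples. Each sample is used in only one iteration.*

*Proof.* The function $F$ is $\Lambda$-Lipschitz on $\mathcal K^+=\mathcal K+\frac\alpha{2R}\mathbb B$. Let $\bar F$ be a convex $\Lambda$-Lipschitz extension from $\mathcal K^+$ to $\Re^n$, and set

$$F_k(x)=\mathbf E_G\bar F(x+S_k^{1/2}G).$$

Errors from events of probability $\mathcal O(r\delta)$ will be bounded by Cauchy–Schwarz. Each is at most $\sqrt\delta$ times a fixed polynomial in $n,R,1/\epsilon,\log(1/\delta)$. We choose $C_1$ so that their total in each estimate below is at most $\epsilon$.

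We first show that $\nabla F_k(x_k)$ is an approximate subgradient. Fix $x\in\mathcal K$, and let $y=(1-\alpha)x+\alpha x_k$. In distribution, $S_k^{1/2}G$ is the sum of $\rho\Sigma_k^{1/2}G$ and an independent Gaussian with covariance at most $3\xi^2I$. By Lemma 11, with probability at least $1-2\delta$, the point $y+S_k^{1/2}G$ lies within $5\xi\sqrt r=\epsilon/\Lambda$ of

$$(1-\alpha)x+\alpha\mathcal K\subset\mathcal K.$$

On this set, $F\le F(x)+\alpha H$. Hence $F_k(y)\le F(x)+3\epsilon$. Jensen's inequality gives $F_k(x_k)\ge F(x_k)$. By convexity of $F_k$,

$$F(x_k)-F(x)\le3\epsilon+(1-\alpha)\nabla F_k(x_k)'(x_k-x).\tag{9}$$

Next we examine $v_k$. Taking $x=x_k$ above shows that each query in Step 3 lies in $\mathcal K^+$ with probability at least $1-2\delta$. The matrix with columns $G_1,\dots,G_r$ has operator norm at most $3\sqrt r$ with probability at least $1-\delta$. On that event the projection in Step 3 has no effect, because $|\ell_k|\le B$. Lemma 10 and Gaussian integration by parts now give

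$$\big\|\mathbf E[v_k\mid\mathcal F_k]-\nabla F_k(x_k)\big\|\le\epsilon,\tag{10}$$

where $\mathcal F_k$ is the history through Step 1 of iteration $k$. Moreover, $S_k\succeq\rho^2\Sigma_k$ implies $v_k'\Sigma_kv_k\le W^2$.

Now let $\Phi(\theta)=\log\int_{\mathcal K}e^{\theta'x}dx$. A centered log-concave scalar $Z$ with sufficiently small variance satisfies $\log\mathbf Ee^Z\le C\,\mathrm{Var}(Z)$, by the exponential tail bound for log-concave laws [16]. Since $\eta W\le c$,

$$\Phi(\theta_{k+1})\le\Phi(\theta_k)-\eta v_k'\mu_k+C\eta^2W^2.\tag{11}$$

Let $x^\dagger$ minimize $F$ on $\mathcal K$, and put $x^\circ=(1-\alpha)x^\dagger+\alpha\mu_0$. Then $F(x^\circ)\le F^*+2\alpha H=F^*+\epsilon$. Restricting the integral to $(1-\alpha)x^\dagger+\alpha\mathcal K$ and applying Jensen's inequality gives

$$\Phi(\theta_T)\ge\Phi(0)+\theta_T'x^\circ-n\log(1/\alpha).$$

Combining this with (11), we obtain

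$$\frac1T\sum_{k<T}v_k'(\mu_k-x^\circ)\le\frac{n\log(1/\alpha)}{\eta T}+C\eta W^2\le C\epsilon.$$

Apply (9) with $x=x^\circ$, and use (10) and $\Lambda\|x_k-\mu_k\|\le\epsilon$. By convexity, $\mathbf E[F(\widehat x)-F^*]\le C\epsilon$.

The expected number of samples is $\mathcal O(T\log(1/\delta))=\widetilde{\mathcal O}(nH^2/\epsilon^4)$. Run the method with a small constant multiple of $\epsilon$, and stop it if it uses more than 100 times its expected number of samples. Markov's inequality gives success probability at least $2/3$. ∎

The classical coordinate-testing argument shows that this is optimal when $H=16\epsilon$.

**Proposition 13** *Let $\epsilon\le1/100$. Solving all instances with $f(y)=y$, $R=\sqrt n$ and $H=16\epsilon$ under Assumption 2 requires $N\ge cn/\epsilon^2$, even with unlimited queries.*

*Proof.* Let $\mathcal X=n^{-1/2}[-1,1]^n$, and draw $s$ uniformly from $\{-1,1\}^n$. A sample consists of a uniform index $i$ and a sign $\varsigma$ with mean $16\epsilon s_i$. Put $g_w(x)=\frac12\varsigma\sqrt n\,x_i$. Then

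$$F(x)-F^*=\frac{8\epsilon}n\sum_i\big(1+s_i\sqrt n\,x_i\big).$$

Changing one $s_i$ changes the law of all samples by at most $CN\epsilon^2/n$ in relative entropy. If $N\le cn/\epsilon^2$, Pinsker's inequality gives $|\mathbf E[s_i\sqrt n\,\widehat x_i]|\le0.1$. The expected gap is then at least $7.2\epsilon$. Success with probability $2/3$ would make it at most $\epsilon+16\epsilon/3$, a contradiction. ∎

### Remarks on Sample Complexity

Proposition 13 completes Table 1. Two questions remain open.

First, for smooth or linear $f$ with bounded noise and $H\gg\epsilon$, our polynomial-time bound is

$$\widetilde{\mathcal O}\big(\min\{nH^2/\epsilon^4,\ n^2/\epsilon^2\}\big),$$

while our lower bound is $\Omega(n/\epsilon^2)$. We have not closed this gap. The sharp separation in the last two rows of Table 1 concerns objectives of small range, on sets given by a membership oracle.

Second, for general inner functions and intermediate query budgets, Theorems 4(a) and 6 differ by a factor of $\log Q$. The tradeoff is sharp up to constants only for affine inner functions.

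## 5 Applications and Extensions

### 5.1 Minimax Problems

For $\min_x\max_i\mathbf E[g_w^{(i)}(x)]$, it is proposed in [23] to smooth the maximum. This preserves convexity when each expectation is convex. If only their maximum is convex, smoothing can destroy convexity, and Theorem 12 no longer applies. Theorem 9 shows that no other derivative-free method avoids the difficulty. For every fixed $\gamma\in(0,1)$ and large $n$, using at most $n^{2-\gamma}/\epsilon^2$ samples on all such problems requires $\exp(n^{\Omega(\gamma)})$ queries.

### 5.2 Derivative-Free Optimization with Finite Variance

Bounded noise is essential in Theorem 12. Under a variance bound alone, rare samples can conceal $D_u$ without any outer nonlinearity.

**Proposition 14** *Assume (5). Solving all instances with $f(y)=y$ and $R=\sqrt n$ under Assumption 1 requires $N\ge cn^2/(\kappa^2\epsilon^2)$.*

*Proof.* Let $w$ be Bernoulli with mean $\omega^2$, and put

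$$g_w=F_u-D_u+w\,\omega^{-2}D_u.$$

Its mean is $F_u$, and its variance is at most one. If $N\le1/(100\omega^2)$, all sampled values of $w$ are zero with probability at least $0.99$. By (6) and (7), the algorithm then returns a typical point with probability at least $0.99$. ∎

Thus polynomial-time derivative-free minimization of a convex expectation, with finite variance and common random numbers, has sample complexity $\widetilde\Theta(n^2/\epsilon^2)$. At high accuracy, this is below the lower bound $\Omega(n^{5/2}/\epsilon^2)$ without sample reuse [19]. Reuse therefore helps even when the sample functions have no regularity.

### 5.3 Compositions of More Than Two Functions

Proposition 3 requires only a pointwise estimator. Consider a convex composition of $q$ expected-value maps, each 1-Lipschitz and with sample variance at most one. Estimate each map from an independent block of $s$ samples. By the triangle inequality, the composed estimate has root mean squared error at most $q/\sqrt s$ at each point. Taking medians gives a polynomial-time method with $\widetilde{\mathcal O}(q^2n^2/\epsilon^2)$ samples per level. Additional levels therefore change neither the exponent of $n$ nor that of $\epsilon$. The case $q=2$ covers the random outer functions of [23].

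## 6 Conclusions

We have determined the sample complexity of efficient convex stochastic composition with a Lipschitz outer function. It is $\widetilde\Theta(n^2/\epsilon^2)$, a factor $n$ above the statistical limit. For affine inner functions the gap is a factor $n^2$ up to logarithms, and Corollary 7 gives the exchange rate between samples and queries. The lower bounds use no complexity-theoretic assumptions. The main remaining question is whether smooth outer functions and bounded noise permit $\widetilde{\mathcal O}(n/\epsilon^2)$ samples in polynomial time for objectives of arbitrary range.
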